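# Order-Optimal Acceptance Rules for Monte Carlo within Metropolis via Reversible Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo within Metropolis decides on each proposal from fresh, nonnegative, unbiased estimates of an intractable integral. Its error bounds require a number of samples per step that is polynomial in the mixing time. We determine how many samples the best such decision rule needs. Suppose that the normalized estimates have $p$-th moment at most $b^{p-1}$, with $p>1$ and $b\ge2$ known. Suppose also that the integral is known in advance up to a factor $e^L$, where $1\le L\le\infty$, and let $\tau$ be a spectral bound on the mixing time of the ideal chain. On finite state spaces, among rules that do not save samples by idling, the optimal worst-case expected number of samples per step for a small stationary bias $\varepsilon$ is of order
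$$b\,\big(\varepsilon^{-1/(p-1)}+\min\{L,\log\tau\}\big).$$
This holds for latent variables and for doubly-intractable distributions. For $L<\infty$, also on general state spaces, our rule produces exactly the Barker chain of an explicit distribution close to the target, and it keeps a quarter of the ideal spectral gap. If, in addition, the normalized estimates are bounded by $b$, the bias can be removed entirely at the optimal cost of order $bL$.

## 1 Introduction

Many target densities contain an integral $Z(x)$ that can be estimated without bias but cannot be evaluated. It is a factor in latent variable models and a divisor in doubly-intractable ones. The *Monte Carlo within Metropolis* (MCwM) algorithm inserts two sample means into the Metropolis–Hastings (MH) ratio and discards them after the decision. It therefore cannot get stuck on a lucky estimate. In return, the chain is biased, is in general not reversible, and may be transient [MLR16].

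Medina-Aguayo, Rudolf and Schweizer [MRS20] control the error by perturbation theory. With $N$ samples per step and an ideal chain that converges at geometric rate $\alpha$, their bounds are at best of order $N^{-1/2}/(1-\alpha)$. Such a product of a one-step error and a mixing time is typical of the subject, see [RSQ24]. This raises two questions:

- How many samples per step are needed for a given bias, if the decision may use the fresh samples in any way?
- Can such a chain be reversible with respect to a distribution close to the target, so that its bias does not depend on mixing at all?

We answer the first question up to constant factors. The answer to the second is positive if a moment bound and a crude guess of $Z$ are available. Without a guess, no rule of bounded cost in the class described below has a small bias uniformly in the mixing time.

**Optimal sample sizes.** Let $S$ be one estimate of $Z$, and assume $\mathbb E[(S/Z)^p]\le b^{p-1}$ with known $p>1$ and $b\ge 2$. Assume that a function $\underline Z$ with $e^{-L}Z\le\underline Z\le Z$ is given. The case $L=\infty$ means that nothing is known about $Z$. On a finite state space let $\tau$ be a known bound on $\gamma^{-1}\log(e/\min\pi)$, where $\pi$ is the target and $\gamma$ is the spectral gap of the ideal MH chain.

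We consider all rules that accept or reject a proposal using independent fresh estimates at the current and the proposed state. To exclude idling, they must accept with probability at least $1/4$ when the MH ratio is one. Theorem 8 shows that, for $\varepsilon\le1/100$, the optimal worst-case expected number of samples per step for stationary bias $\varepsilon$ is
$$\Theta_p\Big(b\,\big(\varepsilon^{-1/(p-1)}+\min\{L,\log\tau\}\big)\Big).\tag{1}$$
The mixing time thus enters only through an additive logarithm. With finite variance and no guess, order $b(\varepsilon^{-1}+\log\tau)$ is necessary and sufficient. The usual MCwM rule needs at least order $\varepsilon^{-1}\sqrt{\tau/\log\tau}$, even when every estimate is within 25 percent of the truth.

**Reversible approximations.** We replace $Z$ by the randomly truncated mean
$$\mathbb E\min\{S,\;S_1+\dots+S_N\},$$
where $S_1,\dots,S_N$ are independent copies of $S$. This is a function of the state alone. Its relative error, of order $(b/N)^{p-1}$, changes the target slightly but does not accumulate over time.

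We then realize Barker's acceptance probability for the modified target by a Bernoulli factory. The factory needs an upper bound on an unknown mean, which we take from a pilot sample. This bound is wrong with exponentially small probability, and only that probability is multiplied by the mixing time.

If $L<\infty$, even this error can be removed. We place a statistical check of the pilot bound *inside* the coin that is passed to the factory. The factory's precondition then holds for every value of the pilot, and the probability of passing the check cancels from the result. The chain is exactly reversible on any state space, and neither a Lyapunov function nor inverse moments are needed (Theorem 6). If $S\le bZ$, a further modification gives Barker's chain for $\pi$ itself at cost $O(bL)$. With the same information, the two-coin algorithm of [GLR17] has a worst-case cost of order $be^L$.

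**Scope.** Costs are expected numbers of samples. Our constants are large and have not been optimized. The lower bounds do not cover algorithms that keep estimates between steps, such as the pseudo-marginal method, or that couple the estimates at different states.

## 2 Preliminaries

Let $G$ be a Polish space. For probability measures on $G$ we write $\|\nu-\nu'\|_{\rm tv}=\sup_{|f|\le1}|\nu(f)-\nu'(f)|$. If a kernel $P$ is reversible with respect to $\pi$, its Dirichlet form and spectral gap are
$$\mathcal E_P(f)=\frac12\iint(f(x)-f(y))^2\,\pi(dx)P(x,dy),\qquad \operatorname{gap}(P)=\inf_{0<\operatorname{Var}_\pi f<\infty}\frac{\mathcal E_P(f)}{\operatorname{Var}_\pi f}.$$
The letter $C$ denotes universal constants, and $c_p,C_p$ denote positive constants that depend only on $p$.

Let $R\ge0$ be a random variable with $0<\mathbb ER<\infty$, and put $W=R/\mathbb ER$. For $p\in(1,\infty)$ and $b\ge1$ we call $R$ *$(p,b)$-regular* if $\mathbb EW^p\le b^{p-1}$. For $p=2$ this means $1+\operatorname{Var}W\le b$. We call $R$ *$(\infty,b)$-regular* if $W\le b$, which implies $(p,b)$-regularity for every $p$. Regularity is preserved under positive multiples and, by Minkowski's inequality, under sums.

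With independent copies $R^{(1)},\dots,R^{(N)}$ of $R$, define
$$m_N(R)=\mathbb E\min\{R,\;R^{(1)}+\dots+R^{(N)}\}.$$
Note that $m_N(hR)=h\,m_N(R)$ for $h>0$. The next two lemmas are proved in Appendix A.1.

**Lemma 1.** Let $R$ be $(p,b)$-regular with $p<\infty$, and put $t_0=4^{1/(p-1)}b$.

1. For $t>0$ we have $\mathbb E\min\{W,t\}\ge\frac34\min\{1,t/t_0\}$.
2. The average of $n$ independent copies of $W$ is at most $1/2$ with probability at most $\exp(-n/(24t_0))$.
3. For $\varepsilon\in(0,1/2]$ and
$$N=N_\varepsilon(b):=\Big\lceil\max\big\{2b(2/\varepsilon)^{1/(p-1)},\;24t_0\log(2/\varepsilon)\big\}\Big\rceil\le C_p\,b\,\varepsilon^{-1/(p-1)}$$
we have $1-\varepsilon\le m_N(R)/\mathbb ER\le1$.

The second tool is a linear Bernoulli factory. The construction is a variant of Huber's [Hub16, Hub17]. We include a proof because we need the cost bound also when the precondition $\lambda\beta\le1/2$ fails.

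**Lemma 2.** There are a universal constant $C_0$ and a randomized procedure, the *factory*, with the following properties. It receives a multiplier $\lambda>0$ and independent flips of a coin with unknown heads probability $\beta\in[0,1]$. It stops almost surely, outputs $0$ or $1$, and uses at most $C_0\min\{\lambda,1/\beta\}$ flips in expectation. If $\lambda\beta\le1/2$, it outputs $1$ with probability exactly $\lambda\beta$.

## 3 Quantitative comparison of two unknown means

Suppose that we can draw independent copies of two $(p,b)$-regular variables $R_0$ and $R_1$, where $p<\infty$ and $b$ are known. The means $z_0,z_1$ and their sum $\Phi=z_0+z_1$ are unknown. Fix $N_0,N_1\in\mathbb N$ and put $m_i=m_{N_i}(R_i)$. Our aim is to return the index $i$ with probability $m_i/(m_0+m_1)$.

### 3.1 Moment condition

Let $\ell=\lceil96t_0\rceil$. A *block mean* is the average of $\ell$ fresh copies of $R_0+R_1$. Fix an integer $K\ge2$. A *check* of a number $c>0$ draws $2K$ block means, and it is passed if at least $K$ of them are at most $c/4$.

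The algorithm has two versions. The *plain* version sets $\underline\Phi=0$. The *checked* version is given a number $\underline\Phi$ with $e^{-K}\Phi\le\underline\Phi\le\Phi$.

**Algorithm 1.** Repeat independent rounds of the following form until an index is returned.

1. Let $A$ be the average of $K$ block means, and set $c=16\max\{A,\underline\Phi\}$.
2. Choose $I\in\{0,1\}$ uniformly, and let $T$ be the sum of $N_I$ fresh copies of $R_I$. If $cT=0$, end the round.
3. Run the factory with multiplier $T/c$ on the following coin. Draw a fresh copy $R$ of $R_I$, and show tails with probability $1-\min\{1,R/T\}$. Otherwise, the plain version shows heads, while the checked version performs a fresh check of $c$ and shows heads exactly if it is passed.
4. If the factory outputs $1$, return $I$.

**Theorem 3.** Let $R_0,R_1$ be $(p,b)$-regular and assume $m_i\ge z_i/2$ for $i=0,1$. Both versions of Algorithm 1 stop almost surely and use at most $C(N_0+N_1+K\ell)$ draws in expectation.

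1. The checked version returns $1$ with probability exactly $m_1/(m_0+m_1)$.
2. The plain version returns $1$ with a probability within $e^{-K}/2$ of $m_1/(m_0+m_1)$.

*Proof.* Let $\vartheta(c)$ be the probability that a block mean is at most $c/4$, and let $\theta(c)$ be the probability that a check of $c$ is passed. A union bound gives $\theta\le\binom{2K}{K}\vartheta^K\le(4\vartheta)^K$. By Lemma 1(2), applied to $R_0+R_1$, and by Markov's inequality,
$$c<2\Phi\ \Rightarrow\ \vartheta(c)\le e^{-4}<\tfrac1{50},\quad\theta(c)\le e^{-K};\qquad c\ge8\Phi\ \Rightarrow\ \vartheta(c)\ge\tfrac12,\quad\theta(c)\ge\tfrac12.\tag{2}$$
The event $E=\{A>\Phi/2\}$ has probability at least $1-e^{-4K}$, and $c\ge8\Phi$ on $E$. Since $\mathbb Ec\le32\Phi$, the Cauchy–Schwarz inequality yields
$$\tfrac12\,\mathbb E[\mathbf 1_E/c]\ge\frac{\mathbb P(E)^2}{2\,\mathbb Ec}\ge\frac1{70\,\Phi}.\tag{3}$$
Write $z_i(t)=\mathbb E\min\{R_i,t\}$. Then $\mathbb E[z_I(T)\mid I=i]=m_i$, and $c$ is independent of $(I,T)$.

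*Checked version.* Given $(c,I,T)$, the product of the multiplier and the heads probability is
$$u=\frac{\theta(c)\,z_I(T)}{c}.$$
If $c\ge2\Phi$, then $u\le1/2$. If $c<2\Phi$, then (2) and $c\ge16e^{-K}\Phi$ give $u\le1/16$. So the precondition of Lemma 2 always holds. A round therefore returns $i$ with probability $g\,m_i/2$, where $g=\mathbb E[\theta(c)/c]$ does not depend on $i$. By (2) and (3) we have $g(m_0+m_1)\ge1/140$. This proves the first claim and shows that the expected number of rounds is at most $280$.

One flip uses $1+4K\ell\,z_I(T)/T$ draws in expectation. By Lemma 2 and Wald's identity, step 3 uses at most $C_0(T+4K\ell\Phi)/c$ draws in conditional expectation. Moreover,
$$\mathbb ET\le(N_0+N_1)\Phi,\qquad \Phi\,\mathbb E[1/c]\le\tfrac18+\tfrac1{16}e^{K}e^{-4K}\le1.$$
Hence one round uses at most $C(N_0+N_1+K\ell)$ draws in expectation. Wald's identity over the rounds gives the cost bound.

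*Plain version.* Now $u=z_I(T)/c$, which is at most $1/2$ on $E$. A round returns $i$ with probability $(g\,m_i+\delta_i)/2$, where $g=\mathbb E[\mathbf 1_E/c]$ and $0\le\delta_i\le e^{-4K}$. Again $g(m_0+m_1)\ge1/140$. With $\xi=m_1/(m_0+m_1)$ and $K\ge2$ we obtain
$$\left|\frac{g\,m_1+\delta_1}{g(m_0+m_1)+\delta_0+\delta_1}-\xi\right|\le\frac{|(1-\xi)\delta_1-\xi\delta_0|}{g(m_0+m_1)}\le140\,e^{-4K}\le\tfrac12e^{-K}.$$
Whatever the value of $c$, Lemma 2 and Lemma 1(1) bound the conditional expected number of flips by
$$C_0\,\frac{T}{z_I(T)}\le\frac43C_0\Big(\frac T{z_I}+t_0\Big).$$
The expectation of the right-hand side is at most $\frac43C_0(N_0+N_1+\ell)$. The cost bound follows as before. ∎

### 3.2 Bounded weights

When $R_i\le bz_i$, the truncation can be avoided. The reason is that a draw above $bc$ *proves* that the pilot was too small. We may then treat passing the check as a rare event and amplify its probability.

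**Theorem 4.** Let $R_0,R_1$ be $(\infty,b)$-regular with $b$ known. Let an integer $K\ge2$ and a number $\underline\Phi\in[e^{-K}\Phi,\Phi]$ be given. Then there is a procedure that returns $1$ with probability exactly $z_1/(z_0+z_1)$, returns $0$ otherwise, and uses at most $CbK$ draws in expectation.

*Proof.* Use the checked version with $p=2$, so that $\ell\le Cb$, and make two changes. In step 2 set $T=bc$. In step 3 keep the coin unchanged when $R\le T$, and proceed as follows when $R>T$.

In that case $\Phi\ge R/b>c$, so $25\,\vartheta(c)\le1/2$ by (2). Run the factory $2K$ times, with multiplier $25$, on the coin that shows heads when a fresh block mean is at most $c/4$. The number $D$ of ones has distribution $\operatorname{Bin}(2K,25\vartheta(c))$. Compute
$$\hat\theta=\mathbb P\big(\operatorname{Bin}(D,1/25)\ge K\mid D\big).$$
Binomial thinning gives $\mathbb E[\hat\theta\mid c,I,R]=\theta(c)$, and a union bound gives $\hat\theta\le(4/25)^K\le e^{-K}$. Since $R/T\le\Phi/c\le e^K/16$, the number $\hat\theta R/T$ lies in $[0,1]$. Show heads with this probability.

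Given $(c,I)$, the modified coin has heads probability $\theta(c)z_I/T$. The argument for the checked version now applies with $z_i$ in place of $m_i$.

The multiplier is $b$, so a round makes at most $C_0b$ flips in expectation. A flip draws block means with probability at most $z_I/T\le\Phi/(bc)$, and it then uses at most $CK\ell$ draws in expectation. Since $\Phi\,\mathbb E[1/c]\le1$, the total cost is at most $CbK$. ∎

### 3.3 Relationship to earlier work

Bernoulli factories go back to [KO94], and fast linear factories to [NP05, Hub16]. The outer loop of Algorithm 1 is the two-coin algorithm of Gonçalves, Łatuszyński and Roberts [GLR17], which implements Barker's rule [Bar65]. Their algorithm is the closest earlier work. It needs a known almost sure bound on the estimates, and its cost is proportional to the ratio of that bound to the mean. The portkey variant [VGLR22] limits the cost by lowering the acceptance probability. Theorem 3 allows unbounded estimates. Theorem 4 uses a relative bound, which [GLR17] does not require, to replace the cost $be^K$ by $bK$.

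Truncating weights is a familiar device [Ion08], and the exponent $1/(p-1)$ also governs approximate rejection sampling [BP23]. Majority votes over blocks, and lower bounds based on a rare large value, are standard in mean estimation, see [DLLO16].

The analyses of noisy chains in [AFEB16, MLR16, RS18, MRS20, NR21] bound the distance to the ideal kernel and propagate it through mixing. The penalty method [CD99] is exact and uses fresh estimates, but requires Gaussian errors of known variance on the logarithmic scale. See [NFM12] for its relation to plug-in rules.

The pseudo-marginal method [AR09] keeps its estimate and is exact for latent variables. It is not geometrically ergodic when the weights are unbounded [AV15]. In the doubly-intractable case it would need a nonnegative unbiased estimate of $1/Z$, which in general cannot be obtained from unbiased estimates of $Z$ [JT15].

## 4 Monte Carlo within Metropolis

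Let $\pi$ have the unnormalized density
$$\pi_u(x)=\rho(x)\,Z(x)^{\iota},\qquad Z(x)=\mathbb E\,S^{(x)}\in(0,\infty),$$
with respect to a $\sigma$-finite measure $\mu$. Here $\rho>0$ can be evaluated, and we can draw independent copies of $S^{(x)}\ge0$. The sign $\iota=1$ describes **latent variables**, and $\iota=-1$ describes **doubly-intractable distributions**.

The proposal kernel $Q$ has a computable density $q$, with $q(x,y)>0$ if and only if $q(y,x)>0$. Put
$$r(x,y)=\frac{\pi_u(y)q(y,x)}{\pi_u(x)q(x,y)}.$$
The ideal MH kernel $M$ accepts with probability $\min\{1,r\}$, and we write $\gamma=\operatorname{gap}(M)$. Barker's kernel accepts with probability $r/(1+r)$.

**Assumption 5.** For a known $p\in(1,\infty)$ and a known measurable function $b\colon G\to[1,\infty)$, each $S^{(x)}$ is $(p,b(x))$-regular.

The function $b$ may be unbounded, as in the examples of [MRS20]. A *guess* is a pair of known measurable functions $\underline Z$ and $L<\infty$ with
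$$e^{-L(x)}Z(x)\le\underline Z(x)\le Z(x),\qquad x\in G.\tag{4}$$
For example, if $Z(x)=\mathbb E\,e^{-H(x,Y)}$ with $|H(x,\cdot)|\le\bar H(x)$, one can take $\underline Z=e^{-\bar H}$ and $L=2\bar H$.

### 4.1 Reversible MCwM approximation

Fix $\varepsilon\in(0,1/2]$. Define $N(x)=N_\varepsilon(b(x))$ and $h(x,y)=\rho(y)q(y,x)$.

**Algorithm 2.** A transition from $x$ consists of the following steps.

1. Draw $y\sim Q(x,\cdot)$. Put $(x_0,x_1)=(x,y)$ if $\iota=1$, and $(x_0,x_1)=(y,x)$ if $\iota=-1$.
2. Run Algorithm 1 with
$$R_1=h(x,y)S^{(x_1)},\quad R_0=h(y,x)S^{(x_0)},\quad N_i=N(x_i),\quad b=\max\{b(x),b(y)\}.$$
The plain version uses a fixed integer $K\ge2$. The checked version uses a guess and takes
$$K=\lceil\max\{2,L(x),L(y)\}\rceil,\qquad\underline\Phi=h(x,y)\underline Z(x_1)+h(y,x)\underline Z(x_0).$$
3. Move to $y$ if the result is $1$, and stay at $x$ otherwise.

Define the probability measure
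$$\pi_\varepsilon(dx)\propto\rho(x)\,m_{N(x)}(S^{(x)})^{\iota}\,\mu(dx),$$
and let $B_\varepsilon$ be Barker's kernel with target $\pi_\varepsilon$ and proposal $Q$.

**Theorem 6.** Under Assumption 5,
$$1-\varepsilon\le\frac{d\pi_\varepsilon}{d\pi}\le\frac1{1-\varepsilon},\qquad\operatorname{gap}(B_\varepsilon)\ge\frac{1-\varepsilon}2\,\gamma.\tag{5}$$
Given $(x,y)$, either version of Algorithm 2 uses at most
$$C_p\max\{b(x),b(y)\}\,\big(\varepsilon^{-1/(p-1)}+K\big)$$
draws in expectation. Its transition kernel $\widetilde P$ has the following properties.

1. For the checked version, $\widetilde P=B_\varepsilon$.
2. For the plain version, $\sup_x\|\widetilde P(x,\cdot)-B_\varepsilon(x,\cdot)\|_{\rm tv}\le e^{-K}$.

If a guess is available and $S^{(x)}\le b(x)Z(x)$ for all $x$, then using Theorem 4 in step 2 gives exactly Barker's kernel for $\pi$, with at most $CK\max\{b(x),b(y)\}$ draws in expectation.

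*Proof.* Put $w(x)=m_{N(x)}(S^{(x)})/Z(x)$, which lies in $[1-\varepsilon,1]$ by Lemma 1(3). The density $\varphi=d\pi_\varepsilon/d\pi$ is proportional to $w^\iota$. Hence $\inf\varphi\ge(1-\varepsilon)\sup\varphi$, which gives the first part of (5).

Let $J(x,y)$ and $J_\varepsilon(x,y)=\varphi(x)J(x,y)$ be the densities of $\pi(dx)Q(x,dy)$ and $\pi_\varepsilon(dx)Q(x,dy)$. The accepted moves of $B_\varepsilon$ have density
$$\frac{J_\varepsilon(x,y)J_\varepsilon(y,x)}{J_\varepsilon(x,y)+J_\varepsilon(y,x)}\ge\frac{\inf\varphi}2\min\{J(x,y),J(y,x)\}.\tag{6}$$
So $\mathcal E_{B_\varepsilon}\ge\frac12(\inf\varphi)\,\mathcal E_M$. Together with $\operatorname{Var}_{\pi_\varepsilon}\le(\sup\varphi)\operatorname{Var}_\pi$, this gives the second part of (5).

For both signs we have $z_1/z_0=r(x,y)$. By the homogeneity of $m_N$,
$$\frac{m_1}{m_0}=r(x,y)\Big(\frac{w(y)}{w(x)}\Big)^{\iota}=\frac{J_\varepsilon(y,x)}{J_\varepsilon(x,y)}.$$
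Thus $m_1/(m_0+m_1)$ is the acceptance probability of $B_\varepsilon$. The remaining claims follow from Theorems 3 and 4. ∎

**Corollary 7.** Let Assumption 5 hold, and let $\nu$ be an initial distribution with $\chi=\|d\nu/d\pi\|_{L^2(\pi)}<\infty$. The plain version satisfies
$$\|\nu\widetilde P^n-\pi\|_{\rm tv}\le2\varepsilon+2\chi\,(1-\gamma/4)^n+n\,e^{-K},\qquad n\in\mathbb N.\tag{7}$$
The checked version satisfies (7) without the last term.

Suppose further that $G$ is finite and $\gamma^{-1}\log(e/\min\pi)\le\tau<\infty$. Put $n_0=\lceil4\tau\log(e/\varepsilon)\rceil$. Then the plain version with $K\ge\log(n_0/\varepsilon)$ satisfies $\|\nu\widetilde P^n-\pi\|_{\rm tv}\le4\varepsilon$ for all $\nu$ and all $n\ge n_0$.

*Proof.* For $s,t>0$ and real $u,v$ we have $\frac{st}{s+t}(u-v)^2\le su^2+tv^2$. Applied to the density in (6), this gives $\mathcal E_{B_\varepsilon}(f)\le\pi_\varepsilon(f^2)$. So $B_\varepsilon$ has nonnegative spectrum, and (5) implies
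$$\|\nu B_\varepsilon^n-\pi_\varepsilon\|_{\rm tv}\le(1-\gamma/4)^n\,\|d\nu/d\pi_\varepsilon\|_{L^2(\pi_\varepsilon)}\le2\chi(1-\gamma/4)^n.$$
Also $\|\pi_\varepsilon-\pi\|_{\rm tv}\le2\varepsilon$ by (5). For the plain version, a telescoping sum gives $\|\nu\widetilde P^n-\nu B_\varepsilon^n\|_{\rm tv}\le ne^{-K}$. This proves (7).

On a finite space, $\chi\le(\min\pi)^{-1/2}$ for every $\nu$, and $(1-\gamma/4)^{n_0}\le\varepsilon\min\pi/e$. Apply (7) to the last $n_0$ steps. ∎

**Log-normal example.** In [MRS20, Section 4.1] the target is standard normal, the proposal is a Gaussian random walk, and $S^{(x)}$ is log-normal with mean one and log-variance $\sigma(x)^2$. Assumption 5 holds for every $p$ with $b(x)=\exp(p\,\sigma(x)^2/2)$. Assume a guess for which $L$ grows at most polynomially.

The ideal chain is reversible and geometrically ergodic, so $\gamma>0$ by [RR97]. For every function $\sigma$, the checked chain then has a spectral gap and bias at most $2\varepsilon$.

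Let $\sigma(x)^2=|x|^\kappa$ with $0<\kappa<2$. Then the cost bound of Theorem 6 is integrable under $\pi_\varepsilon(dx)Q(x,dy)$ for every $p$. The stationary cost per step is therefore $O(\varepsilon^{-\eta})$ for every $\eta>0$. For comparison, the bound of [MRS20] for $\kappa=1.8$, which uses no guess, requires order $\varepsilon^{-2}\log^2(1/\varepsilon)$ samples.

For $\kappa>2$ our cost bound is not integrable. As in [MRS20], one can then reject all proposals outside a bounded interval $D$. The restricted chain is reversible with respect to $\pi_\varepsilon(\cdot\mid D)$, so its bias is at most $2\varepsilon+2\pi(D^c)$.

### 4.2 The optimal number of samples

Fix the sign $\iota$ and constants $p\in(1,\infty]$, $b\ge2$, $L\in[1,\infty]$ and $\tau\in[2,\infty]$. An *instance* consists of a finite set $G$, a proposal $Q$, functions $\rho$ and $\underline Z$, and the laws of the variables $S^{(x)}$. We require that

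- each $S^{(x)}$ is $(p,b)$-regular;
- $e^{-L}Z\le\underline Z\le Z$;
- $\gamma>0$ and $\gamma^{-1}\log(e/\min\pi)\le\tau$.

An *acceptance rule* is a randomized procedure that knows these constants, the data $G,Q,\rho,\underline Z$, and the current pair $(x,y)$. It draws independent copies of $S^{(x)}$ and $S^{(y)}$ in any adaptive manner, and then accepts or rejects. It keeps nothing between steps. Its *cost* is the supremum, over instances and pairs, of the expected number of draws.

The rule is *$\varepsilon$-accurate* if, on every instance,

- **(A1)** every stationary distribution $\tilde\pi$ of the resulting chain satisfies $\|\tilde\pi-\pi\|_{\rm tv}\le\varepsilon$;
- **(A2)** proposals $y\ne x$ with $r(x,y)=1$ are accepted with probability at least $1/4$.

Without a condition like (A2), the cost could be lowered at will by rejecting most proposals unseen. Let $\mathcal N^*(\varepsilon)$ be the infimum of the costs of all $\varepsilon$-accurate rules.

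**Theorem 8.** Let $\iota\in\{1,-1\}$, $b\ge2$, $L\in[1,\infty]$ and $\tau\in[2,\infty]$.

1. For $p\in(1,\infty)$ and $\varepsilon\in(0,1/100]$,
$$c_p\,b\big(\varepsilon^{-1/(p-1)}+\min\{L,\log\tau\}\big)\le\mathcal N^*(\varepsilon)\le C_p\,b\big(\varepsilon^{-1/(p-1)}+\min\{L,\log\tau\}\big).$$
In particular, $\mathcal N^*(\varepsilon)=\infty$ if $L=\tau=\infty$.
2. For $p=\tau=\infty$ and every $\varepsilon\in[0,1/100]$, including the exact case $\varepsilon=0$,
$$C^{-1}bL\le\mathcal N^*(\varepsilon)\le C\,bL.$$

The proof is given in Appendix A.2.

**Remark 9.** Making the kernel close to the ideal Barker kernel cannot achieve (1) through a bound of the form "one-step error times mixing time". A rule that matches $r/(1+r)$ to within a small $\delta$ is $O(\delta)$-accurate on two states. Step 1 of Appendix A.2 then shows that it costs at least $c_p\,b\,\delta^{-1/(p-1)}$. The choice $\delta=\varepsilon/\tau$ would therefore cost order $b(\tau/\varepsilon)^{1/(p-1)}$. Changing the target to $\pi_\varepsilon$ avoids this.

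**Illustrating example.** For the usual MCwM rule, polynomial dependence on $\tau$ really occurs. Let $G=\{0,\dots,6k-1\}$, and propose each neighbor with probability $1/2$. Let $\rho$ repeat the pattern $4,2,1$, and let $S^{(x)}=1\pm1/4$ with equal probabilities. By (8) below, we may take $\tau=O(k^2\log(2k))$.

Let $W_N$ be the mean of $N$ estimates. Then
$$v:=\mathbb EW_N^{-1}-1=\mathbb E\frac{(W_N-1)^2}{W_N}\ge\frac1{20N}.$$
The ratio of two such means lies in $[3/5,5/3]$. So, for either sign $\iota$, MCwM always accepts uphill moves and accepts downhill moves with probability $(1+v)\,r(x,y)$.

Each period contains two steps down and one step up, whence $\tilde\pi(x+3)=(1+v)\tilde\pi(x)$. Comparing the two halves of $G$ gives
$$\|\tilde\pi-\pi\|_{\rm tv}\ge\frac{(1+v)^k-1}{(1+v)^k+1}\ge\frac{kv}{2+kv}.$$
Bias $\varepsilon\le1/100$ thus requires $N\ge k/(60\varepsilon)$. The plain version of Algorithm 2 needs only $O(\varepsilon^{-\eta}+\log k)$ draws, for any fixed $\eta>0$.

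## A Technical proofs

### A.1 Proofs of Section 2

*Proof of Lemma 1.* From $(W-t)_+\le W^pt^{1-p}$ we get $\mathbb E(W-t)_+\le(b/t)^{p-1}$. Hence $\mathbb E\min\{W,t_0\}\ge3/4$. The function $t\mapsto\mathbb E\min\{W,t\}$ is concave, is nondecreasing and vanishes at zero. This gives the first claim.

For independent copies $W_j$, the variables $\min\{W_j,t_0\}/t_0$ lie in $[0,1]$. Their sum over $j\le n$ has mean $s\ge3n/(4t_0)$. If the average of the $W_j$ is at most $1/2$, this sum is at most $2s/3$. By Chernoff's bound, that has probability at most $e^{-s/18}\le e^{-n/(24t_0)}$.

Finally, let $T=W_1+\dots+W_N$ be independent of $W$. Then
$$0\le1-m_N(W)=\mathbb E(W-T)_+\le\mathbb P(T\le N/2)+(2b/N)^{p-1}\le\varepsilon.\qquad∎$$

*Proof of Lemma 2.* The factory keeps a position $k$, initially $1$, and a multiplier $\lambda'$, initially $\lambda$.

One *step* repeats the following trial until the position changes. With probability $1/(1+\lambda')$, increase $k$ by one. Otherwise flip the coin, and decrease $k$ by one on heads. With $u=\lambda'\beta$, a step goes down with probability $u/(1+u)$. It uses $\lambda'/(1+\lambda'\beta)\le\min\{\lambda',1/\beta\}$ flips in expectation.

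If the position reaches $0$, output $1$. When a position $k\ge2$ is reached for the first time, put $\delta_k=k^{-3/2}/3$. Output $0$ with probability $1-e^{-k\delta_k}$, and otherwise multiply $\lambda'$ by $e^{\delta_k}$ and continue. Since $\sum_{k\ge2}\delta_k\le2/3<\log2$, we always have $\lambda'\le2\lambda$.

While the running maximum equals $k$, the position is a nearest-neighbor walk with constant bias, stopped at $0$ or $k+1$. The expected duration of this phase is at most $(k+1)^2$. Indeed, if the bias is upward or zero, the squared position minus the time is a submartingale, and the other case is symmetric. The phase is entered with probability at most $\exp(-\frac13\sum_{j=2}^kj^{-1/2})$. So, for all $\lambda$ and $\beta$, the expected number of steps is at most
$$\sum_{k\ge1}(k+1)^2\exp\Big(-\frac13\sum_{j=2}^kj^{-1/2}\Big)<\infty.$$
This proves termination and the cost bound.

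Consider the process that equals $u^k$ while the factory runs and equals the output afterwards. It is a martingale, because
$$\frac u{1+u}\,u^{k-1}+\frac1{1+u}\,u^{k+1}=u^k,\qquad e^{-k\delta_k}\,(e^{\delta_k}u)^k=u^k.$$
If $\lambda\beta\le1/2$, it takes values in $[0,1]$. The expected output then equals the initial value $\lambda\beta$. ∎

### A.2 Proofs of Section 4

We need one elementary estimate. Let $G=\{0,\dots,k\}$, let $Q(x,y)=1/2$ for neighbors, and let $Q(0,0)=Q(k,k)=1/2$. By the Cauchy–Schwarz inequality,
$$\mathcal E_M(f)\ge\frac{\min\pi}{2k}(\max f-\min f)^2\ge\frac{2\min\pi}k\operatorname{Var}_\pi f,\qquad\text{so that}\quad\gamma\ge\frac{2\min\pi}k.\tag{8}$$

*Proof of Theorem 8.* Put $\Lambda=\min\{L,\log\tau\}$.

*Upper bounds.* We may assume $\Lambda<\infty$. For $p<\infty$, run Algorithm 2 with $\varepsilon/4$ in place of $\varepsilon$. If $L\le\log\tau$, use the checked version. Otherwise use the plain version with the smallest $K$ allowed by Corollary 7, which satisfies
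$$K\le\log\tau+C\log(e/\varepsilon)\le\log\tau+C_p\,\varepsilon^{-1/(p-1)}.$$
Condition (A1) follows by taking $\nu=\tilde\pi$ in Corollary 7. When $r=1$, the acceptance probability is at least $1/3-\varepsilon\ge1/4$, which is (A2). Theorem 6 gives the cost. For $p=\infty$, use the last statement of Theorem 6.

*Lower bounds.* Consider an $\varepsilon$-accurate rule with finite cost $\mathcal N$. For $p=\infty$ we may take $\varepsilon=1/100$, since more accurate rules are also $1/100$-accurate.

Write $\tilde a(x,y)$ for the acceptance probability. Within each of the two steps below, all instances share the data $G,Q,\rho,\underline Z$. Hence $\tilde a(x,y)$ depends on the instance only through the laws of $S^{(x)}$ and $S^{(y)}$. By (A1) we have $|\tilde\pi(x)-\pi(x)|\le\varepsilon/2$ for all $x$.

*Step 1: the accuracy term.* Let $G=\{0,1\}$, always propose the other state, and take $\rho=\underline Z=1$. Put $\Delta=10\varepsilon$ and
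$$H=\max\Big\{1,\;b\Big(\frac{1-2^{1-p}}{2^p\Delta}\Big)^{1/(p-1)}\Big\}\quad\text{if }p<\infty,\qquad H=b-1\quad\text{if }p=\infty.$$
In the first instance, $S^{(0)}=S^{(1)}=1$. In the second, $S^{(0)}=1$, while $S^{(1)}$ equals $1+H$ with probability $\Delta/H$ and equals $1$ otherwise.

The second instance is regular. If $H=1$ or $p=\infty$, this follows from $S^{(1)}\le b$ and $Z(1)\ge1$. In the remaining case,
$$\mathbb E(S^{(1)})^p\le1+2^p\Delta H^{p-1}=1+(1-2^{1-p})b^{p-1}\le b^{p-1}.$$
Both instances have $1\le Z\le1.1$, $\gamma\ge1$ and $\log(e/\min\pi)\le2$. So they belong to the class.

Let $(a,d)$ and $(a',d')$ be the values of $(\tilde a(0,1),\tilde a(1,0))$ in the two instances. By (A2) we have $a,d\ge1/4$. By (A1) we have $a'+d'>0$, since otherwise every distribution would be stationary.

Run the rule on both instances with the same internal randomness. The decisions agree unless one of the draws made in the first instance takes the value $1+H$ in the second. Hence $|a-a'|$ and $|d-d'|$ are at most $\mathcal N\Delta/H$, and
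$$\Big|\frac{a'}{a'+d'}-\frac a{a+d}\Big|=\frac{|a'(d-d')+d'(a'-a)|}{(a'+d')(a+d)}\le\frac{2\mathcal N\Delta}H.$$
The left-hand side is the difference between the two stationary masses of state $1$. The two target masses differ by $\Delta/(4+2\Delta)\ge2\varepsilon$, so the left-hand side is at least $\varepsilon$. Therefore
$$\mathcal N\ge H/20.\tag{9}$$
This is at least $c_p\,b\,\varepsilon^{-1/(p-1)}$ for $p<\infty$, and at least $b/40$ for $p=\infty$.

*Step 2: the logarithmic term.* Let $k$ be an integer with $2\le k\le\Lambda/8$. Take the path $\{0,\dots,k\}$ with the proposal from (8), $\rho=1$ and $\underline Z=4^{-k}$.

All instances below satisfy $4^{-k}\le Z\le4^k$ and $S^{(x)}\le bZ(x)$. They belong to the class, because $16^k\le e^L$ and, by (8),
$$\gamma^{-1}\log(e/\min\pi)\le k(\min\pi)^{-2}\le k(k+1)^2\,256^k\le e^{8k}\le\tau.$$

In the *main instance*, $\pi_u(0)=4^k$ and $\pi_u(j)=4^j$ for $1\le j\le k$, with $Z=\pi_u^{\,\iota}$. Thus a cliff between $0$ and $1$ is followed by a staircase back to the same height. Let $z<z'$ be the two values of $Z$ on $\{0,1\}$. At the state in $\{0,1\}$ with value $z'$, the estimate equals $z$ with probability $1-1/b$, and equals $z+b(z'-z)\le bz'$ otherwise. All other estimates are deterministic.

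First we show that the rule overlooks the cliff too often. In the instance with $S^{(x)}=z$ for all $x$, the move $0\to1$ is accepted with probability at least $1/4$. By Markov's inequality, it is accepted after at most $8\mathcal N$ draws with probability at least $1/8$. In the main instance, the rule behaves identically as long as all its draws equal $z$. Since $(1-1/b)^b\ge1/4$, the main instance satisfies
$$\tilde a(0,1)\ge\tfrac18(1-1/b)^{8\mathcal N}\ge2^{-3-16\mathcal N/b}.\tag{10}$$

Next we show that the rule must climb the staircase. Fix $1\le j<k$. Keep the laws at $j$ and $j+1$, and make all other estimates deterministic in such a way that $\pi_u(x)=4^{\,j+1-|x-j-1|}$ for all $x$. In this instance $\pi(j+1)=4\pi(j)\ge3/5$. So (A1) gives $\tilde\pi(j+1)\ge2\tilde\pi(j)>0$.

Every stationary distribution of a nearest-neighbor chain satisfies detailed balance. It follows that
$$\tilde a(j,j+1)\ge2\,\tilde a(j+1,j),\qquad\tilde a(j,j+1)>0.\tag{11}$$
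The second inequality holds because otherwise $\{0,\dots,j\}$ would carry a stationary distribution, contrary to (A1). The laws at $j$ and $j+1$ were not changed, so (11) also holds in the main instance.

Now let $\tilde\pi$ be stationary in the main instance. There $\pi(0)\ge3/7$, so $\tilde\pi(0)\ge1/4$. Detailed balance, (10) and (11) give
$$1\ge\tilde\pi(k)\ge2^{k-1}\tilde\pi(1)\ge2^{k-1}\,\tilde\pi(0)\,\tilde a(0,1)\ge2^{\,k-6-16\mathcal N/b}.$$
Hence $\mathcal N\ge b(k-6)/16$.

If $\Lambda=\infty$, then $k$ is arbitrary, so no accurate rule has finite cost. If $112\le\Lambda<\infty$, the choice $k=\lfloor\Lambda/8\rfloor$ gives $\mathcal N\ge b\Lambda/256$. If $\Lambda<112$, then (9) already bounds $\mathcal N$ below by a constant multiple of $b\Lambda$. Averaging the resulting bound with (9) proves both lower bounds. ∎
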